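# Capacity Limits of Non-preemptive Wireless Communication with Size-dependent Worst-case Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Vaidya proposed a CSMA protocol that approaches the optimal throughput utility for jobs of non-uniform sizes under worst-case delay bounds. Every job, however short, then needs a deadline far longer than the largest job. We determine what can be achieved without this requirement, for Bernoulli arrivals, arbitrary conflict graphs and jobs sent without interruption. One family of polytopes describes the achievable throughputs, up to an additive $\epsilon$ per flow and a factor $\mathrm{poly}(1/\epsilon)$ in the deadlines that does not depend on the network. When each deadline is a function of the job's own size, the fraction of the load that can be guaranteed for all sizes equals the selectability of the best online contention resolution scheme in the worst known order. Online policies with linear deadlines approach this fraction. Faster-growing deadlines, knowledge of the future and splitting jobs into boundedly many pieces cannot exceed it. With $k$ job sizes, the worst-case fraction of the optimal utility is exactly $1/k$. For feasible loads and interference degree $\kappa$, the worst-case fraction of the load is exactly $1/(\kappa+1)$, and CSMA attains it without queues. Finally, with sizes given in binary, the optimal weighted throughput is PSPACE-hard to approximate within some constant factor, even in bipartite networks with node-exclusive interference.

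## I. Introduction

Throughput, delay and complexity are the usual measures of a wireless scheduler. Maximum-weight scheduling [2] and CSMA [3], [4] both support the interior of the capacity region, while low delay and low complexity are hard to obtain together near capacity [5]. In these results all jobs have the same size.

Li and Vaidya [1] study jobs of different sizes, such as short messages and video clips, and give each job type a worst-case delay. Their protocol fixes the link schedule during super slots of length $T$ and does not interrupt a job once it has started. Its utility approaches the deadline-free optimum when $s^{max}\ll T\ll V$, where $s^{max}$ is the largest job size and $V$ is a control parameter. The delay bounds of all types are proportional to $V$. The deadline of a short message therefore spans many video transmissions.

It would be better to let each deadline depend on the size of its own job. One link already shows that this has a cost. Suppose that videos and messages each offer load $1/2$, and that a message expires in a small fraction of the time needed to send a video. If all videos are served, about half of the messages arrive during a video and are lost. The throughput is then about $3/4$.

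In a network, the scheduler can correlate the long transmissions to make room for short ones, and it can choose when to start them. We show that its freedom is described by one rule:

> *Conditional on the states of all flows whose jobs are much longer than the deadline of flow $i$, flow $i$ can be active with probability at most its load.*

Every schedule nearly obeys this rule. Conversely, every distribution on collision-free sets that obeys it can nearly be realized. Our contributions, all for Bernoulli arrivals, are the following.

▷ We prove inner and outer bounds on the achievable throughputs for general sizes and type-dependent deadlines (Theorems 1 and 2). They match up to $\epsilon$ per flow and a factor $O(\epsilon^{-5})$ in the deadlines. The inner bound uses an online policy. The outer bound covers offline policies, and it extends to jobs split into a bounded number of pieces.

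▷ For deadlines that depend only on a job's own size, we show that the best guarantee over all sizes equals the value of an online contention resolution problem (Theorem 3). This holds for each conflict graph and load vector.

▷ We find how far the deadlines of [1] can be shortened. With $k$ sizes and such deadlines, the worst-case fraction of the optimal utility is $1/k$ (Theorem 4). With deadlines $K$ times the size and sizes up to $K^\theta$, it tends to $1/\lceil\theta\rceil$ for non-integer $\theta$, where $K\to\infty$ on each network (Theorem 5). In particular, deadlines of $(s^{max})^{0.99}$ times a job's size can cost nearly half of the utility.

▷ For such deadlines and feasible loads, we show that CSMA without queues has the best possible worst-case guarantee at every interference degree (Theorem 6). We also show that approximating the optimal weighted throughput is PSPACE-hard on networks where maximum-weight scheduling is a bipartite matching problem (Theorem 7).

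Sec. II reviews earlier work and Sec. III gives the model. Sec. IV describes two algorithms, and Sec. V presents the bounds. Sec. VI concludes.

## II. Related Work

Neely [6] obtains worst-case delay bounds by combining virtual queues with packet dropping. Li and Vaidya [1] extend this method to non-uniform sizes and to the CSMA protocol of Ni *et al.* [4], under a time-scale separation assumption. Long common frames are also used for non-preemptive jobs by Maguluri *et al.* [7] in cloud systems and by Attiya *et al.* [8] in switches. In these frame-based designs, the largest job sets the time scale for all jobs.

Hou *et al.* [9] and Deng *et al.* [10] characterize timely throughput for unit-size packets at one access point. The conflict between long jobs and short deadlines does not occur there.

Alon *et al.* [11] determine the price of bounded preemption on a machine, which is logarithmic in the ratio of job sizes. Their jobs and job values are adversarial. Our arrivals are random and our losses come from interference. On a single link with feasible load, our loss is at most a factor of two.

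Online contention resolution schemes (OCRSs) are rounding procedures from online selection, due to Alaei [12] and Feldman *et al.* [13]. Despite the name, they are not medium access protocols. Ezra *et al.* [14] and MacRury *et al.* [15] study them for matchings.

The closest work is that of Aminian *et al.* [16]. They describe *stationary* OCRSs by bounding the probability of each element conditional on all other elements. They then turn such schemes into admission policies for reusable resources, where requests cannot wait. Our jobs can wait, and we condition only on sufficiently long jobs. This leads to ordinary OCRSs, and we prove a converse for all schedules, including offline ones.

Several of our tools are borrowed. Time-sharing between size classes and the quadratic drift bound for a finite buffer are standard. The graph in Lemma 3 is a known hard instance for online selection [17], [18]. The calibration of Algorithm 2 follows [14], and [16] obtains the analogous guarantee for hypergraph matchings. The reduction in Theorem 7 adapts that of Papadimitriou *et al.* [19].

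What is new, to our knowledge, is the two-sided description of the deadline-constrained throughput region and the tight scheduling limits that follow from it.

## III. Problem Model

We use the single-hop, slotted, unit-capacity model of [1]. A *flow* is a pair of a link and a job type, and the flows are numbered $1,\dots,n$. Two flows are adjacent in the conflict graph $G$ if their links coincide or interfere. The neighbors of flow $i$ form the set $\mathcal C_i$.

### A. Job arrivals

Each job of flow $i$ consists of $s_i$ packets. In each slot one such job arrives with probability $\lambda_i/s_i$, independently across slots and flows. We call $\lambda_i\in(0,1]$ the *load*.

### B. Link scheduling and job transmission

The flows that transmit in a slot must form an independent set of $G$. A job occupies $s_i$ consecutive slots. The protocol of [1] has this property, and we make it a constraint. Our impossibility results also cover *$r$-piece policies*, which may send each job in up to $r$ separate intervals.

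An *online* policy knows the model parameters and the arrivals so far. An *offline* policy also knows all future arrivals. Both may be centralized and randomized.

### C. Worst-case delay guarantee

Flow $i$ has an integer deadline $D_i\ge s_i$. A job that arrives in slot $t$ is *delivered* if all its packets are sent in $[t,t+D_i)$. Other jobs are rejected on arrival or dropped later, and earn nothing. The throughput of flow $i$ is

$$x_i=\liminf_{M\to\infty}\frac1M\,\mathbb E\big[\text{slots in }[0,M)\text{ used by delivered jobs of flow }i\big].$$

A *deadline rule* is a function $f$ on the positive integers with integer values $f(s)\ge s$. It sets $D_i=f(s_i)$.

### D. Useful definitions

The classical capacity region $\Gamma$ is the convex hull of the indicator vectors of independent sets. The *interference degree* $\kappa$ is the largest size of an independent set contained in some $\mathcal C_i\cup\{i\}$.

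**Definition 1 (Conditional region).** Given sets $L_i\subseteq\{1,\dots,n\}\setminus\{i\}$, consider the random independent sets $I$ such that

$$\Pr(i\in I\mid I\cap L_i)\le\lambda_i\quad\text{almost surely, for every }i.\tag{1}$$

The conditional region is the set of their marginal vectors $(\Pr(i\in I))_{i}$. We use two cases.

- For a vector $d\ge s$, the region $\Lambda(d)$ has $L_i=\{j:s_j>d_i\}$.
- For an order $\pi$ of the flows, the region $\Lambda_\pi$ has $L_i$ equal to the set of predecessors of $i$.

**Definition 2 (Online selection).** The flows are inspected once each, in a known order $\pi$. Flow $i$ is *present* with probability $\lambda_i$, independently. A rule may irrevocably select a present flow when inspecting it, and the selected set must be independent. The rule is an *$\alpha$-selectable OCRS* if it selects each $i$ with probability at least $\alpha\lambda_i$. Let $c_\pi$ be the largest possible $\alpha$, and let $c(G,\lambda)=\min_\pi c_\pi$.

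### E. Throughput utility maximization problem

Let $U$ be concave and non-decreasing, with $U(0)=0$ and $0<U'(0)<\infty$. The utility of a policy is $\sum_iU(x_i)$. The benchmark approached in [1] is the deadline-free optimum

$$\Psi^*=\max\Big\{\sum_iU(y_i):y\in\Gamma,\ y\le\lambda\Big\}.$$

The objective in [1] is the utility of the admitted rates minus a penalty $\beta>U'(0)$ per dropped packet. By concavity it is at most $\sum_iU(x_i)$, with equality when no admitted job is dropped. Our algorithms drop no admitted job, so our bounds apply to that objective too.

## IV. Multi-timescale Wireless Communication Algorithms

The first algorithm realizes any $y\in\Lambda(d)$ up to an error $\epsilon$. Fix a random set $I$ that satisfies (1) and has marginals $y$. Number the flows so that $s_1\ge\dots\ge s_n$. Each $L_i$ is then an initial segment of $\{1,\dots,i-1\}$.

### A. Nested super slots

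Let $T_i$ be the least power of two that is at least $2s_i/\epsilon$. The *super slots* of flow $i$ are the intervals $[mT_i,(m+1)T_i)$. Each lies inside one super slot of every earlier flow. Define

$$q_i(S)=\Pr\big(i\in I\mid I\cap\{1,\dots,i-1\}=S\big),$$

with $q_i(S)=0$ if the condition has probability zero. Let $\xi_{i,m}$ be independent uniform variables on $[0,1)$. The *reserved set* $R(t)$ is defined for $i=1,\dots,n$ in turn by

$$i\in R(t)\iff \xi_{i,\lfloor t/T_i\rfloor}<q_i\big(R(t)\cap\{1,\dots,i-1\}\big).\tag{2}$$

For each $t$, the set $R(t)$ has the law of $I$, so it is collision-free. By induction on $i$, the membership of $i$ is constant on each of its super slots.

### B. Rate control and job transmission

Let $H_i=\max\{T_j:j\notin L_i\}$, so that $T_i\le H_i<4d_i/\epsilon$. The *blocks* of flow $i$ are the intervals $[bH_i,(b+1)H_i)$.

> **Algorithm 1: Nested reservation at flow $i$**
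>
> 1. **Link scheduling.** Compute the reservations by (2). Place $\lfloor T_i/s_i\rfloor$ disjoint *positions*, each of $s_i$ consecutive slots, in every reserved super slot.
> 2. **Job transmission.** At the start of each block, take the unassigned jobs that arrived in the preceding $D_i-H_i$ slots. Assign them, oldest first, to the positions of the block. Unfilled positions stay idle.
> 3. **Rate control.** Admit an arriving job if and only if step 2 will assign it.

**Remark.** Every assigned job meets its deadline. Step 3 is online, since the fate of a job depends only on earlier arrivals and on the variables $\xi$, which can be drawn in advance.

### C. CSMA without queues

The second algorithm starts a job on arrival or rejects it. As in [1], a slot begins with mini-slots of negligible length. Conflicting flows are given different mini-slots.

> **Algorithm 2: CSMA at flow $i$ with access probability $a_i$**
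>
> When a job arrives, sense the medium in the mini-slot of flow $i$. If no flow of $\mathcal C_i\cup\{i\}$ is transmitting, start the job with probability $a_i$. Reject any job that is not started.

### D. Computation/communication complexities

Given its access probability, Algorithm 2 needs constant work per slot and no messages. Algorithm 1 needs a common clock, shared randomness and the functions $q_i$, but no exchange of queue lengths. We do not claim that the parameters of either algorithm can be computed efficiently.

## V. Performance Analysis

Throughout, $\epsilon\in(0,1]$.

**Lemma 1 (Basic properties).** *Every conditional region is a polytope. It is closed under decreasing coordinates within the non-negative orthant, and it can only shrink when the sets $L_i$ grow. Moreover, $\Lambda_\pi$ is the set of vectors of selection probabilities of online selection rules in order $\pi$. Hence $c_\pi=\max\{\alpha:\alpha\lambda\in\Lambda_\pi\}$.*

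The proof is in Appendix A.

**Theorem 1 (Inner bound).** *Let $d\ge s$ and $y\in\Lambda(d)$. If $D_i\ge20d_i/\epsilon^2$ for all $i$, then Algorithm 1 delivers every admitted job and has $x_i\ge y_i-\epsilon$ for all $i$.*

Condition (1) ensures that positions are not offered faster, on average, than jobs arrive. Appendix B uses this to show that few positions stay idle. Our main impossibility result is the converse.

**Theorem 2 (Outer bound).** *For every offline $r$-piece policy with deadlines $D$, there is a vector $y\in\Lambda(256\,rD/\epsilon^3)$ such that $x_i\le y_i+\epsilon$ for all $i$.*

*Proof.* We delete a small part of the schedule so that the remainder, seen at a random time, satisfies (1) exactly. Call flow $i$ *active* in the slots used by its delivered jobs. Let $\delta=\epsilon/4$ and $d_i=4rD_i/\delta^3=256\,rD_i/\epsilon^3$.

Let $g_i$ be the largest power of two not exceeding $\max\{1,\delta s_i/r\}$. Let $h_i$ be the least power of two that is at least $D_i/\delta^2$. Starting at time zero, partition time into *cells* of length $g_i$, and also into *windows* of length $h_i$. We have

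$$g_i\le s_i\le D_i\le\delta^2h_i,\tag{3}$$

so each window of flow $i$ is a union of its cells. If $s_j>d_i$, then

$$g_j>\frac{\delta s_j}{2r}>\frac{2D_i}{\delta^2}>h_i.\tag{4}$$

Thus each window of flow $i$ lies inside one cell of every flow $j\in L_i$. Fix a horizon $M$ divisible by all the $h_i$.

*Step 1: alignment.* Delete the activity of flow $i$ in every cell that it does not fill completely. Each piece of a job loses at most $2(g_i-1)$ slots, so each job loses at most $2\delta s_i$ slots. The expected number of arrivals before $M$ is at most $M/s_i$. The expected loss in $[0,M)$ is therefore at most $2\delta M$.

*Step 2: trimming.* In each window of flow $i$, delete its active cells one at a time until at most $\lambda_ih_i$ active slots remain.

Let $B$ be the number of packets of flow $i$ that arrive in the window or in the $D_i$ slots before it. Only these packets can be sent in the window, whatever the policy knows. So at most $(B-\lambda_ih_i)^++g_i$ slots are deleted. By (3),

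$$\mathbb EB\le\lambda_ih_i+\delta^2h_i,\qquad \operatorname{Var}B\le s_i(h_i+D_i)\le2\delta^2h_i^2.$$

Also $\mathbb E(B-\mathbb EB)^+\le\frac12\sqrt{\operatorname{Var}B}$. The expected loss in the window is thus at most

$$(\delta/\sqrt2+2\delta^2)h_i\le2\delta h_i.$$

The two steps together cost each flow at most $4\delta M=\epsilon M$ slots in expectation.

*Step 3: sampling.* Choose a slot uniformly from $[0,M)$, independently of everything else. Let $I$ be the set of flows that remain active in it. This is an independent set of $G$.

Fix $i$, and condition on the entire trimmed schedule and on the window of flow $i$ that contains the chosen slot. The remaining activity of each flow is a union of its own cells. By (4), the set $I\cap L_i$ is therefore determined. By Step 2, the conditional probability of $i\in I$ is at most $\lambda_i$. Averaging gives (1).

The marginal vector $y^M$ of $I$ thus lies in $\Lambda(d)$. This region is compact, so $y^M$ converges to some $y\in\Lambda(d)$ along a sequence $M\to\infty$. The loss bound gives $x_i\le y_i+\epsilon$. ∎

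**Remark.** Neither bound depends on the number of flows or on the topology. Take $r=1$, and suppose that $D_i\ge20s_i/\epsilon^2$ for all $i$. If no job size lies in any interval $(\epsilon^2D_i/20,\ 256D_i/\epsilon^3]$, the two theorems give the same polytope. If every $D_i$ is at least $20s^{max}/\epsilon^2$, this polytope is $\{y\in\Gamma:y\le\lambda\}$, which is the regime of [1].

We next consider deadlines that depend only on a job's own size.

**Theorem 3 (Equivalence with online contention resolution).** *Fix $G$ and $\lambda$, and let $c=c(G,\lambda)$.*

*(a) For every $\alpha\in[0,c)$ there is a $K$ such that, for every size vector, an online policy with deadlines $D_i=Ks_i$ has $x\ge\alpha\lambda$.*

*(b) For every $\alpha>c$, every deadline rule $f$ and every $r$, there is a size vector for which no offline $r$-piece policy has $x\ge\alpha\lambda$.*

*Proof.* (a) Let $\pi$ order the flows by non-increasing size. By Lemma 1, $c\lambda\in\Lambda_\pi\subseteq\Lambda(s)$. Apply Theorem 1 with $d=s$, $\epsilon=(c-\alpha)\min_i\lambda_i$ and $K=\lceil20/\epsilon^2\rceil$.

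(b) Number the flows in an order $\pi$ with $c_\pi=c$. The region $\Lambda_\pi$ is compact and closed downwards, and it does not contain $\alpha\lambda$. So for some $\epsilon>0$, no $y\in\Lambda_\pi$ satisfies $y_i+\epsilon\ge\alpha\lambda_i$ for all $i$. Choose $s_n=1$ and, successively,

$$s_{i-1}>256\,rf(s_i)/\epsilon^3.$$

Then $\Lambda(256\,rD/\epsilon^3)=\Lambda_\pi$, and Theorem 2 applies. ∎

To obtain explicit values we need two lemmas. A *chain* for $d$ is a sequence of flows $i_1,i_2,\dots$ with $s_{i_l}>d_{i_{l+1}}$ for each $l$. Sizes strictly decrease along a chain.

**Lemma 2 (Time-sharing).** *If every chain for $d$ has at most $k$ flows, then $y/k\in\Lambda(d)$ for all $y\in\Gamma$ with $y\le\lambda$.*

Let $G_{N,k}$ have the flow set $F=\{(a,l):1\le a\le N,\ 1\le l\le k\}$. We call $a$ the *group* and $l$ the *layer*. Two flows conflict if and only if their groups differ.

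**Lemma 3 (Layered network).** *Let $I$ be a random independent set of $G_{N,k}$. Suppose that each flow belongs to $I$ with probability at most $1/N$, conditional on the part of $I$ in earlier layers. Then*

$$\mathbb E|I|\le\Big(1+\frac{k-1}{N}\Big)\Pr(I\ne\emptyset).$$

Both lemmas are proved in Appendix C.

**Theorem 4 (Utility with $k$ sizes).**

*(a) If the sizes take at most $k$ values and $D_i\ge20s_i/\epsilon^2$ for all $i$, an online policy has utility at least $\Psi^*/k-n\epsilon U'(0)$.*

*(b) For every $k$ and $\eta>0$ there are $G$ and $\lambda\in\Gamma$ with the following property. For every deadline rule $f$ and every $r$, some size vector with $k$ values limits every offline $r$-piece policy to utility at most $(1/k+\eta)\Psi^*$.*

*Proof.* (a) Let $y$ attain $\Psi^*$. Chains for $d=s$ have at most $k$ flows. Lemma 2 and Theorem 1 give $x_i\ge y_i/k-\epsilon$. By concavity, $U(x_i)\ge U(y_i)/k-\epsilon U'(0)$.

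(b) Take $G_{N,k}$ with $N\ge2$ and all loads $1/N$. Choosing a group uniformly shows that $\lambda\in\Gamma$, so $\Psi^*=NkU(1/N)$. Put $\epsilon=1/(kN^2)$. Give layer $l$ the size $\sigma_l$, where

$$\sigma_k=1,\qquad \sigma_l>256\,rf(\sigma_{l+1})/\epsilon^3.\tag{5}$$

In Theorem 2, the set $L_i$ of each flow then consists of all earlier layers. By Lemma 3,

$$\sum_ix_i\le1+\frac{k-1}N+Nk\epsilon=1+\frac kN.$$

The utility is at most $U'(0)(1+k/N)$, whereas $\Psi^*\to kU'(0)$ as $N\to\infty$. A large enough $N$, independent of $f$ and $r$, proves the claim. ∎

**Theorem 5 (Deadlines proportional to size).** *Let $\theta>0$ be a non-integer, let $k=\lceil\theta\rceil$, and let $D_i=Ks_i$.*

*(a) If $K\ge K_0(\theta,\epsilon)$, then in every network with sizes at most $K^\theta$ an online policy has utility at least $\Psi^*/k-n\epsilon U'(0)$.*

*(b) In the network of Theorem 4(b), for every $r$ and all large $K$, some sizes at most $K^\theta$ limit every offline $r$-piece policy to utility at most $(1/k+\eta)\Psi^*$.*

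*Proof.* (a) Let $d_i=\epsilon^2Ks_i/20$, which is at least $s_i$ for large $K$. A chain of $k+1$ flows would imply $K^\theta>(\epsilon^2K/20)^k$. This is false for large $K$, because $k>\theta$. Now apply Lemma 2 and Theorem 1 as before.

(b) With $\epsilon=1/(kN^2)$, let $Q=\lfloor256\,rK/\epsilon^3\rfloor+1$ and $\sigma_l=Q^{k-l}$. These sizes satisfy (5). Since $k-1<\theta$, we have $Q^{k-1}\le K^\theta$ for large $K$. ∎

**Remark (throughput-delay tradeoff).** On the scale $\theta=\log s^{max}/\log K$, the guaranteed fraction of $\Psi^*$ is a staircase with values $1,\frac12,\frac13,\dots$. Near-optimal utility on general topologies thus requires $K\ge(s^{max})^{1-o(1)}$. The dependence of all deadlines on $s^{max}$ in [1] cannot be removed. The loss is caused by the non-uniform sizes: with one size, the same network loses nothing as $K\to\infty$, by Theorem 4(a).

Wireless networks often have a small interference degree. For unit-size jobs without deadlines, maximal scheduling guarantees a fraction $1/\kappa$ of $\Gamma$ [20], and optimal scheduling obtains all of it. Under a deadline rule, optimal scheduling has no worst-case advantage over CSMA without queues.

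**Theorem 6 (Worst-case optimality of CSMA).**

*(a) If $G$ has interference degree $\kappa$ and $\lambda\in\Gamma$, then for every size vector there are access probabilities with which Algorithm 2 has $x=\lambda/(\kappa+1)$. It meets the deadlines $D_i=s_i$.*

*(b) For every $\kappa\ge1$ and $\alpha>1/(\kappa+1)$ there are a graph of interference degree $\kappa$ and a load $\lambda\in\Gamma$ with the following property. For every deadline rule and every $r$, there is a size vector for which no offline $r$-piece policy has $x\ge\alpha\lambda$.*

The proof is in Appendix D.

**Remark.** Theorem 3 also turns known OCRS bounds into scheduling bounds. Under *node-exclusive* interference, two links conflict when they share a node. Suppose there is one flow per link. The $(3-\sqrt5)/2$-selectable scheme for bipartite matchings [16] shows that bipartite networks can carry a fraction $0.38$ of any $\lambda\in\Gamma$ with linear deadlines. The example on $K_4$ in [15, Proposition 3] shows that no deadline rule guarantees a fraction above $0.4$ for all feasible loads in a four-node network.

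Our last result concerns complexity. In a bipartite network with node-exclusive interference, the deadline-free maximum of $\sum_iw_ix_i$ is the value of a linear program of polynomial size.

**Theorem 7 (Hardness).** *There are constants $K$ and $\gamma>0$ for which it is PSPACE-hard to approximate $\sup\sum_iw_ix_i$ within a factor $1-\gamma$. This holds for bounded-degree bipartite networks with node-exclusive interference, one flow per link, bounded positive weights $w_i$, sizes given in binary, and $D_i=Ks_i$. The supremum may be taken over online or over offline policies.*

The proof is in Appendix E.

## VI. Conclusion and Remarks

We have described the throughput that remains when non-preemptive jobs of different sizes have different worst-case delays. One conditional-probability constraint per flow is both necessary and sufficient, up to $\epsilon$ in throughput and $\mathrm{poly}(1/\epsilon)$ in the deadlines. Under deadlines that depend only on a job's own size, the worst-case guarantees are $1/k$ for $k$ sizes and $1/(\kappa+1)$ for interference degree $\kappa$.

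We have not optimized the powers of $\epsilon$, and we do not determine the exact region when a deadline is comparable to a job size. Our impossibility results do not apply under unlimited preemption. It also remains open whether a protocol that uses only carrier sensing can attain $c(G,\lambda)$ on every graph.

## Appendix A: Proof of Lemma 1

Condition (1) consists of the inequalities

$$\Pr(i\in I,\ I\cap L_i=S)\le\lambda_i\Pr(I\cap L_i=S),\qquad S\subseteq L_i.$$

These are linear in the law of $I$. The region is therefore a linear image of a polytope.

To decrease the marginals, delete elements of $I$ using independent coins, and call the result $I'$. The set $I'\cap L_i$ is determined by $I\cap L_i$ and the coins. Conditional on these, the probability of $i\in I'$ is at most $\lambda_i$. Hence $I'$ satisfies (1). Averaging also shows that (1) for a set $L_i$ implies (1) for each of its subsets.

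In online selection, the presence of $i$ is independent of the earlier selections. The selected set thus satisfies (1), with $L_i$ the predecessors of $i$. Conversely, suppose $I$ satisfies this condition. When $i$ is present and the set selected so far is $S$, select $i$ with probability $\Pr(i\in I\mid I\cap L_i=S)/\lambda_i$. By induction along $\pi$, the selected set has the law of $I$. ∎

## Appendix B: Proof of Theorem 1

Fix a flow $i$, and write $s,\lambda,T,H,D$ for its parameters. Let $p=\lambda/s$ and $W=D-H$. Since $H<4d_i/\epsilon$, we have $D\ge5H/\epsilon$. Hence

$$W-H=D-2H\ge3H/\epsilon.\tag{6}$$

**Positions.** Let $S_b\le H/s$ be the number of positions in block $b$. Each slot is reserved with probability $y_i$. Positions cover a fraction at least $1-s/T\ge1-\epsilon/2$ of each reserved super slot. Therefore

$$s\,\mathbb ES_b/H\ge y_i-\epsilon/2.\tag{7}$$

For $j\notin L_i$, each super slot of $j$ lies inside one block of $i$. Let $\mathcal F_b$ be generated by

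- all arrivals,
- all $\xi_{j,m}$ with $j\in L_i$, and
- those $\xi_{j,m}$ with $j\notin L_i$ whose super slots precede block $b$.

For a slot $t$ in block $b$, this information determines $R(t)\cap L_i$, because $L_i$ is an initial segment. The other variables used in (2) at time $t$ are independent of $\mathcal F_b$. By (1), $\Pr(i\in R(t)\mid\mathcal F_b)\le\lambda$. Summing over the block gives

$$\mathbb E[S_b\mid\mathcal F_b]\le pH.\tag{8}$$

**Waiting jobs.** Jobs are assigned oldest first. So the jobs available at the start of block $b$ are exactly the arrivals in an interval $[\tau_b,bH)$, defined as follows. Set $\tau_0=0$. Let $Y_b\ge0$ be the least integer such that $[\tau_b,\tau_b+Y_b)$ contains $S_b$ arrivals, and set

$$\tau_{b+1}=\max\big\{\min\{\tau_b+Y_b,\ bH\},\ (b+1)H-W\big\}.$$

Condition on all the variables $\xi$. By induction, the event $\{\tau_b\le u\}$ depends only on arrivals before slot $u$. Given $\xi$ and $\tau_b$, the variable $Y_b$ is therefore a sum of $S_b$ independent geometric variables, each with mean $1/p$ and variance at most $1/p^2$. Using $S_b^2+S_b\le2(H/s)S_b$ and (8), we get

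$$\mathbb EY_b^2\le\frac{2H^2}{\lambda},\qquad\text{so}\qquad\mathbb E(Y_b-H)^2\le\frac{3H^2}{\lambda}.\tag{9}$$

Let $Z_b=\tau_b-(bH-W)\in[0,W]$. This variable is $\mathcal F_b$-measurable, so (8) gives

$$\mathbb E[Z_bY_b]=\mathbb E[Z_bS_b]/p\le H\,\mathbb EZ_b.\tag{10}$$

**Drift.** Let $O_b=(\tau_b+Y_b-bH)^+=(Z_b+Y_b-W)^+$. Then

$$Z_{b+1}=(Z_b+Y_b-H-O_b)^+.$$

When $O_b>0$, the expression in parentheses equals $W-H$. In all cases, therefore,

$$Z_{b+1}^2\le(Z_b+Y_b-H)^2-2(W-H)O_b.$$

Taking expectations and applying (9) and (10), we obtain

$$\mathbb EZ_{b+1}^2\le\mathbb EZ_b^2+\frac{3H^2}\lambda-2(W-H)\,\mathbb EO_b.$$

Since $Z_b$ is bounded, summing over $b$ yields

$$\limsup_{M\to\infty}\frac1M\sum_{b<M}\mathbb EO_b\le\frac{3H^2}{2\lambda(W-H)}.\tag{11}$$

**Idle positions.** Let $V_b$ be the number of unfilled positions in block $b$. It is determined by $\xi$ and the arrivals before $bH$. Given these, $O_b$ is the time needed from $bH$ to collect $V_b$ further arrivals. Hence $\mathbb EV_b=p\,\mathbb EO_b$.

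The expected fraction of block $b$ spent in unfilled positions is thus $s\,\mathbb EV_b/H=\lambda\,\mathbb EO_b/H$. By (11) and (6), its long-run average is at most

$$\frac{3H}{2(W-H)}\le\frac\epsilon2.$$

Subtracting this from (7) gives $x_i\ge y_i-\epsilon$. ∎

## Appendix C: Proofs of Lemmas 2 and 3

**Lemma 2.** Define the *level* of $i$ as the largest number of flows in a chain ending at $i$. Every flow in $L_i$ has a lower level than $i$.

Let $J$ be a random independent set with marginals $y$. Independently choose $\ell$ uniformly from $\{1,\dots,k\}$. Let $I$ consist of the flows of $J$ at level $\ell$. Its marginals are $y/k$.

Condition on $\ell$ and $I\cap L_i$. If $i$ is not at level $\ell$, then $i\notin I$. If it is, then $I\cap L_i$ is necessarily empty and reveals nothing about $J$. The conditional probability of $i\in I$ is then $y_i\le\lambda_i$. Averaging gives (1). ∎

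**Lemma 3.** An independent set lies in one group, so it has at most one flow in each layer. Therefore

$$|I|=\mathbf 1\{I\neq\emptyset\}+\sum_{l=2}^k\mathbf 1\{I\text{ meets layer }l\text{ and an earlier layer}\}.$$

Condition on the part of $I$ before layer $l$, and suppose it is non-empty. It identifies a group $a$, and $(a,l)$ is the only flow of layer $l$ that can belong to $I$. This happens with probability at most $1/N$. Each of the $k-1$ terms thus has expectation at most $\Pr(I\ne\emptyset)/N$. ∎

## Appendix D: Proof of Theorem 6

(a) Let $\alpha=1/(\kappa+1)$. For fixed $a\in[0,1]^n$, the remaining transmission times at the start of a slot form a finite Markov chain. The all-idle state is reachable from every state. Indeed, flows with $s_i\ge2$ have arrival probability at most $1/2$, and flows with $s_i=1$ leave no remaining transmission. The stationary distribution is therefore unique. It is continuous in $a$, because the transition probabilities are continuous and any limit of stationary distributions is stationary.

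Let $\phi_i(a)$ be the stationary probability that no flow of $\mathcal C_i\cup\{i\}$ is transmitting when the mini-slot of $i$ begins. The current arrival at $i$ is independent of this event, so $x_i=\lambda_ia_i\phi_i(a)$. Flow $j$ transmits in a slot with stationary probability $x_j$. Hence

$$\phi_i(a)\ge1-\sum_{j\in\mathcal C_i\cup\{i\}}x_j.\tag{12}$$

By Brouwer's theorem, some $a\in[0,1]^n$ satisfies

$$a_i=\frac{\alpha}{\max\{\alpha,\phi_i(a)\}}\quad\text{for all }i.$$

For this $a$ we have $x_j\le\alpha\lambda_j$ for all $j$. Since $\lambda\in\Gamma$, the loads in $\mathcal C_i\cup\{i\}$ sum to at most $\kappa$. Then (12) gives $\phi_i(a)\ge1-\alpha\kappa=\alpha$. Thus $a_i\phi_i(a)=\alpha$ and $x_i=\alpha\lambda_i$.

(b) Add to $G_{N,\kappa}$ a flow $0$ that conflicts with every flow of $F$. The interference degree is $\kappa$. Give all flows the load $1/(N+1)$. Choosing uniformly among the $N$ groups and $\{0\}$ shows that $\lambda\in\Gamma$.

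Let $\pi$ list the layers in order, followed by flow $0$. Let $I$ witness $c_\pi\lambda\in\Lambda_\pi$, and put $P=\Pr(I\cap F\ne\emptyset)$. Condition (1) for flow $0$ gives $c_\pi\le1-P$. Lemma 3, applied to $I\cap F$, gives

$$c_\pi\frac{\kappa N}{N+1}\le\Big(1+\frac{\kappa-1}N\Big)P.$$

Eliminating $P$, we obtain

$$c(G,\lambda)\le c_\pi\le\Big(1+\frac{\kappa N^2}{(N+1)(N+\kappa-1)}\Big)^{-1}.$$

The right side tends to $1/(\kappa+1)$ as $N\to\infty$. Theorem 3(b) completes the proof. ∎

## Appendix E: Proof of Theorem 7

In MAX-SSAT, the variables of a 3CNF formula with $m$ clauses are set in order, alternately by a player and by fair coins. Let $\mathrm{OPT}$ be the largest expected number of satisfied clauses. We use the following result [19, Lemma 3.1].

> *There are constants $b\in\mathbb N$ and $\alpha_0<1$ such that approximating $\mathrm{OPT}$ within a factor $\alpha_0$ is PSPACE-hard, even if no random variable occurs negated and each variable occurs in at most $b$ clauses.*

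Discard unused variables, keeping the order and roles of the others. Suppose $v_1$ player variables and $v_2$ random variables remain. Then $v_1+v_2\le3m$. A uniformly random assignment shows that $\mathrm{OPT}\ge m/2$.

**The network.** Let $\rho>0$ be a small rational constant, and put $w=1/(b\rho)$. One side of the network has a node for each variable and each clause. The other side has a node for each literal, except negated random variables, and a private node for each clause. The links are listed in the following order $\pi$.

1. Take the variables in order. A player variable has two links of load $1$, to its two literals. A random variable has one link of load $1/2$, to its positive literal. These links have weight $1$.
2. Take the clauses in any order. Each clause first has a link of load $1-\rho$ to its private node. It then has a link of load $1$ to each of its literals. These links have weight $w$.

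The degrees are bounded, and the weights sum to at most $(6+4w)m$. Let $\mathrm{VAL}$ be the largest expected weight selected by an online rule in order $\pi$. Put $C=v_1+v_2/2+m(1-\rho)w$. We claim that

$$C+(1-3b\rho)\frac{\mathrm{OPT}}b\le\mathrm{VAL}\le C+\frac{\mathrm{OPT}}b.\tag{13}$$

In both directions, regard a random variable as false exactly when its link is present.

**Lower bound.** In stage 1, follow an optimal strategy for the formula and select the links to false literals. In stage 2, select every present link that can be added. The stage-1 links and the private links contribute $C$ in expectation.

A satisfied clause gains a literal link if its private link is absent and the private links of all other clauses sharing a literal with it are present. There are at most $3b$ such clauses, so this has probability at least $\rho(1-3b\rho)$. Since $\rho w=1/b$, the lower bound follows.

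**Upper bound.** Take any online rule. For a player variable, declare the literal matched by the rule false. If neither is matched, declare the positive literal false. This defines a valid randomized strategy for the formula.

Let $X$ be the number of satisfied clauses, and let $u$ be the number of false-literal nodes left unmatched after stage 1. The expected gain in stage 1 is $v_1+v_2/2-\mathbb Eu$.

At most $X+bu$ clauses contain an unmatched literal. Each gains at most $w$ in stage 2. Every other clause gains at most $(1-\rho)w$ in conditional expectation. The total expected gain is therefore at most

$$C-\mathbb Eu+\rho w\,\mathbb E[X+bu]=C+\mathbb EX/b\le C+\mathrm{OPT}/b.$$

This proves (13).

**Sizes and deadlines.** Number the $n$ links in order $\pi$. For a small constant $\epsilon$, set

$$K=\lceil20/\epsilon^2\rceil,\qquad Q=\lfloor256K/\epsilon^3\rfloor+1,\qquad s_i=Q^{\,n-i},\qquad D_i=Ks_i.$$

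Each size has $O(n)$ bits, and $\Lambda(s)=\Lambda(256D/\epsilon^3)=\Lambda_\pi$. Let $\Psi$ be the supremum of the weighted throughput, over either online or offline policies. Lemma 1 and Theorems 1 and 2 give

$$|\Psi-\mathrm{VAL}|\le\epsilon(6+4w)m.$$

Suppose $(1-\gamma)\Psi\le\Psi'\le\Psi$. Using $\Psi\le(6+4w)m$ and (13), we get

$$\big|b(\Psi'-C)-\mathrm{OPT}\big|\le\zeta m\le2\zeta\,\mathrm{OPT},\qquad \zeta=3b\rho+b(\epsilon+\gamma)(6+4w).$$

Choose first $\rho$, and then $\epsilon$ and $\gamma$, so small that $(1-2\zeta)/(1+2\zeta)\ge\alpha_0$. Then $b(\Psi'-C)/(1+2\zeta)$ approximates $\mathrm{OPT}$ within a factor $\alpha_0$. ∎
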